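\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\capa}{\operatorname{Cap}}
\newcommand{\T}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}

\title{Wasserstein Parallel Transport Needs Two Derivatives:\\ Sharp Minimax Exponents for Densities That May Vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}

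\begin{document}
\maketitle

\begin{abstract}
Wasserstein parallel transport carries the dynamics of one distribution over to another, and it has been proposed as a basis for counterfactual prediction. Its stability theory requires densities bounded away from zero, which excludes populations made of separated clusters or thin branches. We determine what is possible without this requirement in dimension $d\ge3$. Over $s$-H\"older densities with $s<2$, and in particular over Lipschitz densities, no estimator is uniformly consistent. This holds even if the field to be transported is known and the Brenier map is known and linear on the support. At $s=2$ the minimax error from $n$ samples is $(\log n)^{-1/(d-1)+o(1)}$. For $s>2$, over densities whose $s$-th root is Lipschitz, it is $n^{-\frac{s(s-2)}{2(s+d)(s+2d-2)}+o(1)}$. The same rates govern the weighted Helmholtz projection, and the same threshold decides whether the one-step counterfactual can be estimated. The lower bounds come from a density shaped like an electrical circuit whose switches carry too little mass to be sampled. The upper bounds rest on a capacity inequality for parallel transport whose constant does not depend on the density.
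\end{abstract}

\tableofcontents

\section{Introduction}

Populations of cells rarely fill the space in which they are measured. They gather into types, lie along thin developmental branches, and leave large regions empty. A method that transfers a trend from one population to another must therefore cope with densities that vanish, and a sample says little about the shape of the regions where they almost vanish. We ask how much those regions matter.

\citet{saidi} transfer a trend by parallel transport along a Wasserstein geodesic, which they approximate by a sequence of weighted Helmholtz projections. They prove that parallel transport is Lipschitz in the target measure, under assumptions that include a positive lower bound on the densities and a bounded score. They also prove that a kernel estimator of the projection is consistent for each fixed density, with no lower bound and with no rate. In their simulations the projection step makes predictions worse. They attribute this to slow nonparametric convergence, and they leave rates and optimality open.

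Our main result shows how far these guarantees extend when densities may vanish. Let $d\ge3$, and suppose that $n$ samples are drawn from a density of H\"older smoothness $s$. To isolate the cost of the transport itself, suppose that the Brenier map and the field to be transported are known. In the worst case, the minimax $L^2$ error for the transported field is
\[
\asymp 1\quad(s<2),\qquad
(\log n)^{-\frac1{d-1}+o(1)}\quad(s=2),\qquad
n^{-\frac{s(s-2)}{2(s+d)(s+2d-2)}+o(1)}\quad(s>2),
\]
where the last case is for densities with a Lipschitz $s$-th root (Theorem~\ref{thm:minimax}). The same is true of a single Helmholtz projection. Thus the consistency theorem of \citet{saidi} cannot be made uniform over Lipschitz densities by any choice of estimator. With two derivatives, accuracy $\epsilon$ requires at least $\exp(c\,\epsilon^{-(d-1)})$ samples. We also find the sharp exponent in the modulus of continuity of parallel transport (Theorem~\ref{thm:stability}). When all maps are unknown, we show that the one-step counterfactual can be estimated uniformly well if and only if $s\ge2$ (Corollary~\ref{cor:cf}).

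Several lines of work are related. Parallel transport along regular curves was constructed by \citet{ag} and developed by \citet{gigli}. The closest statistical result is that of \citet{sinkhorn}, who obtain $\sqrt n$ limit theorems after replacing the Wasserstein geometry with a Sinkhorn geometry at fixed regularization. We know of no earlier minimax result for the unregularized operation in several dimensions. Smooth Brenier maps can be estimated at polynomial rates \citep{hr,manole}. For density estimation in Wasserstein distance, \citet{nwb} show that dropping the lower bound changes the rate, but it stays polynomial for every $s>0$.

The exponent two has a precedent in the theory of degenerate diffusions. Smooth functions need not be dense in a weighted Sobolev space \citep{zhikov}, the condition $\sqrt\rho\in H^1_{\rm loc}$ gives Markov uniqueness \citep{rz}, and near a fractal boundary the critical order of degeneracy can approach two \citep{lr}. These are qualitative results about one fixed weight. Our upper bound borrows two techniques. The first is to weight estimates by powers of an equilibrium potential, as \citet{mv} do in Euclidean space and \citet{cl} do for the Hodge projector on weighted manifolds. The second is to control the size of a boundary through a Marcinkiewicz integral, following \citet{jm}; see also \citet{kr}.

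Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:stability} gives the modulus of continuity, the example and the capacity inequality. Section~\ref{sec:estimation} treats estimation. The longer proofs are in the appendix.

\section{Setup and Background}\label{sec:setup}

We work on a flat torus of dimension $d\ge3$. To make room for our examples we take $\T=\mathbb R^d/(100\mathbb Z)^d$; a dilation changes only constants. For a bounded weight $\sigma\ge0$, we write $\langle\cdot,\cdot\rangle_\sigma$, $\|\cdot\|_\sigma$ and $\dist_\sigma$ for the inner product, norm and distance of $L^2(\sigma\,dx;\mathbb R^d)$. We write $G_\sigma$ for the closure of the smooth gradients in this space. If $\nu=\rho\,dx$ is a probability measure, then $G_\rho$ is its Wasserstein tangent space $\Tan_\nu$, and the orthogonal projection $\Pi_\rho$ onto $G_\rho$ is the weighted Helmholtz projection.

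Let $A$ be a measurable symmetric matrix field with $\kappa^{-1}I\le A\le\kappa I$. We let $Q_{\sigma,A}F$ be the unique element of $G_\sigma$ such that
\[
\langle A\,Q_{\sigma,A}F-F,z\rangle_\sigma=0\qquad\text{for all }z\in G_\sigma .
\]
Then $\|Q_{\sigma,A}F\|_\sigma\le\kappa\|F\|_\sigma$ and $Q_{\rho,I}=\Pi_\rho$.

\subsection{Parallel Transport along a Geodesic}

Let $\varphi$ be twice continuously differentiable on $\T$, with $I+\nabla^2\varphi$ positive definite. Set
\[
T_t\triangleq\mathrm{id}+t\nabla\varphi,\qquad T\triangleq T_1,\qquad M_t\triangleq I+t\nabla^2\varphi .
\]
For every density $\rho$, the map $T$ is the Brenier map from $\nu=\rho\,dx$ to $\mu=T_\#\nu$ \citep{ce}. The geodesic $\mu_t=(T_t)_\#\nu$ has a uniformly Lipschitz velocity, so it is strongly regular in the sense of \citet{saidi}.

\begin{defn}[\citealp{ag}]
Fields $w_t\in\Tan_{\mu_t}$ are parallel if $t\mapsto w_t\circ T_t$ is absolutely continuous in $L^2(\nu)$ and, for a.e.\ $t$, its derivative is orthogonal to $\{z\circ T_t:z\in\Tan_{\mu_t}\}$. One writes $w_1=\PT_{\nu\to\mu}(w_0)$.
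\end{defn}

We fix a continuous gradient field $v=\nabla\phi$ and call $(\varphi,v)$ a \emph{pair}. Our object of study is the dependence of $w_\rho\triangleq\PT_{\nu\to\mu}(v)$ on $\rho$.

\begin{lemma}[Lagrangian form]\label{lem:ode}
Let $A_t\triangleq M_t^{-2}$ and $B_t\triangleq M_t^{-3}\nabla^2\varphi$. Then $w_\rho\circ T=M_1^{-1}g_1$, where
\begin{equation}\label{eq:ode}
\dot g_t=Q_{\rho,A_t}(B_tg_t),\qquad g_0=v .
\end{equation}
\end{lemma}
\begin{proof}
Since $\nabla(\xi\circ T_t)=M_t(\nabla\xi)\circ T_t$, composition with $T_t$ maps $\Tan_{\mu_t}$ onto $M_t^{-1}G_\rho$. Write $w_t\circ T_t=M_t^{-1}g_t$ with $g_t\in G_\rho$. Pairing the time derivative with $M_t^{-1}z$ shows that $w_t$ is parallel exactly when $\langle A_t\dot g_t-B_tg_t,z\rangle_\rho=0$ for all $z\in G_\rho$.
\end{proof}

Equation \eqref{eq:ode} is a linear ODE with bounded coefficients. It makes sense for any weight $\sigma$ in place of $\rho$, and for any initial field in $L^2(\sigma)$.

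\subsection{Densities That May Vanish}

For $s>0$ let $j=\lceil s\rceil-1$. The norm $\|\cdot\|_{\mathcal C^s}$ is the maximum of the sup norms of the derivatives of order at most $j$ and the $(s-j)$-H\"older constants of those of order $j$.

\begin{defn}
$\F_s$ is the set of probability densities on $\T$ with $\|\rho\|_{\mathcal C^s}\le L$ and, if $s>2$, with $\operatorname{Lip}(\rho^{1/s})\le L$. Here $L$ is any fixed number above a constant $L_0(d,s)$.
\end{defn}

For $s\le2$ this is the whole H\"older ball. At $s=2$ the root $\sqrt\rho$ is automatically Lipschitz, because a nonnegative function satisfies $|\nabla\rho|^2\le2\operatorname{Lip}(\nabla\rho)\rho$. For $s>2$ the extra condition is the first of the flatness conditions of \citet{rsh}.

All our rates are expressed through $q\triangleq s+2d-2$ and the following functions of a small length $r$:
\[
\Gamma(r)\triangleq\begin{cases}1,&s<2,\\ (\log\frac1r)^{-\frac{2d}{d-1}},&s=2,\\ r^{s-2},&s>2,\end{cases}
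\qquad\quad
\eps(r)\triangleq\Gamma(r)^{\frac s{2q}}=\begin{cases}1,&s<2,\\ (\log\frac1r)^{-\frac1{d-1}},&s=2,\\ r^{\frac{s(s-2)}{2q}},&s>2.\end{cases}
\]
Constants hidden in $\lesssim$ and $\asymp$ depend only on $d,s,L$, on bounds for $M_1$, $M_1^{-1}$ and the given fields in sup norm, and on the exponents $\theta,\beta$ where these appear.

\section{Stability of Parallel Transport}\label{sec:stability}

Sampling error moves both ends of a geodesic. We therefore perturb $\rho$ and keep the pair $(\varphi,v)$ fixed. Define
\[
\varpi(\delta)\triangleq\sup\Big\{\big\|\sqrt\rho\;w_\rho\circ T-\sqrt{\rho'}\;w_{\rho'}\circ T\big\|_{L^2(dx)}:\ \rho,\rho'\in\F_s,\ \|\rho-\rho'\|_\infty\le\delta\Big\}.
\]

\begin{thm}[Modulus of continuity]\label{thm:stability}
Let $d\ge3$ and $s>0$. For all small $\delta$:
\begin{enumerate}[label=(\roman*)]
\item for the smooth pair of Section~\ref{sec:example}, $\varpi(\delta)\gtrsim\eps(\delta^{1/s})$;
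\item for every pair and every $\theta\in(0,1)$, $\varpi(\delta)\lesssim\eps(\delta^{1/s})^\theta$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices~\ref{app:lower} and~\ref{app:upper}. Parallel transport thus has no modulus of continuity for $s<2$ and a logarithmic one for $s=2$. For $s>2$ its critical H\"older exponent is $(s-2)/(2q)$, which is always below $1/2$.

\subsection{Example: A Circuit with Invisible Switches}\label{sec:example}

One pair serves for all our lower bounds. Let $\alpha:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$. On the box $\mathcal B=[-10,10]^d$ put
\[
\varphi_*(x)=\tfrac12x_1^2,\qquad\phi_*(x)=\alpha(x_1)\alpha(x_2).
\]
Extend both smoothly to $\T$, with $\varphi_*$ a function of $x_1$ and $\varphi_*''\ge-\frac12$. On $\mathcal B$ the Brenier map doubles the first coordinate. Let $P=e_1e_1^\top$, $v=\nabla\phi_*$ and $F_*=Pv$, so that $F_*=\alpha'(x_1)\alpha(x_2)e_1$ on $\mathcal B$. There $F_*$ is curl-free outside the column $\{|x_1|,|x_2|\le\frac12\}$, and it has circulation one on a clockwise turn around the column.

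Think of the density as a conductivity and of $F_*$ as an electromotive force. A wire of radius $h$ can have density of order $h^s$, and it can wind $m\asymp h^{1-d}$ times around the column. Its resistance is then of order $h^{-q}$. We attach its ends to two interlaced trees, whose leaves are joined in pairs by about $3^{Kd}$ switches of size at most $3^{-K}$. With most switches on, the trees have resistance $O(1/\Gamma(3^{-K}))$. If $h^q\asymp\Gamma(3^{-K})$, the circuit dissipates power $m^2h^q\asymp h^s$. With all switches off it dissipates none. The next proposition makes this precise; $\omega$ is the set of switches that are on.

\begin{prop}[The circuit]\label{prop:circuit}
Let $K$ be a large integer. There are numbers $h\asymp\Gamma(3^{-K})^{1/q}$ and $m\asymp h^{1-d}$, a set $\Y$ with $\frac123^{Kd}\le|\Y|\le3^{Kd}$, densities $\rho_\omega\in\F_s$ supported in $\mathcal B$ for $\omega\subset\Y$, and bounded fields $(Z_y)_{y\in\Y}$ parallel to $e_2$ with disjoint supports, such that:
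\begin{enumerate}[label=(\alph*)]
\item all $\rho_\omega$ agree on the supports of $F_*$ and of the $Z_y$, and
\begin{gather*}
\|\rho_\omega-\rho_{\omega'}\|_\infty\lesssim3^{-Ks},\qquad\|\rho_\omega-\rho_{\omega\setminus\{y\}}\|_{L^1}\lesssim3^{-K(s+d)},\\
\|F_*\|_{\rho_\omega}^2\lesssim h^s,\qquad\|Z_y\|^2_{\rho_\omega}\lesssim3^{-K(s+d-2)};
\end{gather*}
\item $F_*+m\sum_{y\in\Y}Z_y\in G_{\rho_\omega}$, and $Z_y\in G_{\rho_\omega}$ for $y\notin\omega$;
\item if $|\omega|\ge|\Y|/2$, then $\dist_{\rho_\omega}(F_*,G_{\rho_\omega})^2\gtrsim h^s$.
\end{enumerate}
\end{prop}

The construction is carried out in Appendix~\ref{app:circuit}. With all switches off, the transported field is exactly $v\circ T^{-1}$, which is what the scheme of \citet{saidi} returns when its projections are omitted. With all switches on, it differs from this field by at least a constant times $h^{s/2}\asymp\eps(3^{-K})$ (Lemma~\ref{lem:explicit}). Since the densities are supported in $\mathcal B$, the example works equally in $\mathbb R^d$, with a linear Brenier map.

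\subsection{A Capacity Inequality for Parallel Transport}

To rule out worse examples, we must show that a transported field puts little energy where the density is small. Standard elliptic estimates do not give this, because their constants degenerate with the weight. We measure sets by capacity instead.

Let $\sigma$ be bounded above and below by positive constants, which will not enter any estimate. Let $\mathfrak m\ge0$ be bounded and not a.e.\ zero, and suppose that
\begin{equation}\label{eq:poincare}
\int f^2\,\mathfrak m\le\|\nabla f\|_\sigma^2\qquad\text{for all }f\in H^1(\T)\text{ with }\int f\,\mathfrak m=0 .
\end{equation}
For a measurable set $E$ and $\beta\in(0,1)$ define
\begin{gather*}
\capa(E)\triangleq\inf\Big\{\|\nabla\chi\|_\sigma^2+\int\chi^2\mathfrak m:\ \chi\in H^1,\ \chi\ge1\text{ a.e.\ on }E\Big\},\qquad
[F]_\beta\triangleq\sup_{|E|>0}\frac{\|F1_E\|_\sigma}{\capa(E)^{\beta/2}},\\
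G(E)\triangleq\{\nabla\xi:\ \xi\in H^1,\ \xi=0\text{ a.e.\ on }E\}.
\end{gather*}
The space $G(E)$ is closed in $L^2(dx)$, and its elements vanish a.e.\ on $E$.

\begin{thm}[Capacity inequality]\label{thm:capacity}
There is a constant $C=C(\beta,\kappa)$ such that, for all $F$ and $E$,
\[
\dist_\sigma\big(Q_{\sigma,A}F,\,G(E)\big)\le C\,[F]_\beta\,\capa(E)^{\beta/2}.
\]
Moreover, every solution of \eqref{eq:ode} with weight $\sigma$ and arbitrary initial field $g_0$ satisfies, for $t\in[0,1]$,
\[
[g_t]_\beta\le C'[g_0]_\beta,\qquad\dist_\sigma\big(\dot g_t,G(E)\big)\le C'[g_0]_\beta\capa(E)^{\beta/2},
\]
where $C'$ depends only on $\beta$ and on bounds for $M_1$ and $M_1^{-1}$.
\end{thm}

The proof is in Appendix~\ref{app:capacity}. We apply the theorem to the low-density sets $E_r\triangleq\{\rho\le r^s\}$. The threshold $s=2$ enters through their capacity.

\begin{lemma}[Cutting off low density]\label{lem:cutoff}
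Let $s\ge2$, $\rho\in\F_s$ and $\beta\in(0,1)$. For small $r$ there is a Lipschitz function $\chi$, equal to $1$ on $E_r$, with $\|\nabla\chi\|_\rho^2\lesssim\Gamma(r)^\beta$. It vanishes off $E_{2r}$ if $s>2$, and off $E_{\sqrt r}$ if $s=2$.
\end{lemma}

\begin{prop}[Low density can be discarded]\label{prop:tail}
Let $s\ge2$, $\rho\in\F_s$ and $\theta\in(0,1)$, and let $g_t$ solve \eqref{eq:ode}. For small $r$,
\[
\sup_{t\in[0,1]}\dist_\rho\big(\dot g_t,G(E_r)\big)\lesssim\eps(r)^\theta .
\]
The same bound holds for $\dist_\rho(\Pi_\rho F,G(E_r))$ when $F$ is bounded.
\end{prop}

These are proved in Appendices~\ref{app:cutoff} and~\ref{app:tail}. No Poincar\'e inequality is assumed for $\rho$, and its support may have infinitely many components. We use \eqref{eq:poincare} only on one small cube at a time.

\section{Estimating Transported Dynamics}\label{sec:estimation}

\subsection{Minimax Rates}

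Suppose that the pair $(\varphi,v)$ is known and that we observe $n$ independent samples from $\rho$. Samples from $\mu$ would amount to further samples from $\rho$. For a known bounded field $F$, define the minimax risks
\[
\mathfrak R_n^{\PT}\triangleq\inf_{\hat w}\sup_{\rho\in\F_s}\big(\E\|\hat w-w_\rho\|_{L^2(\mu)}^2\big)^{1/2},\qquad
\mathfrak R_n^{\Pi}\triangleq\inf_{\hat z}\sup_{\rho\in\F_s}\big(\E\|\hat z-\Pi_\rho F\|_\rho^2\big)^{1/2}.
\]

\begin{thm}[Minimax exponents]\label{thm:minimax}
Let $d\ge3$, $s>0$ and $\eps_n\triangleq\eps(n^{-1/(s+d)})$. For all large $n$:
\begin{enumerate}[label=(\roman*)]
\item for the pair of Section~\ref{sec:example} and $F=F_*$, both risks are $\gtrsim\eps_n$;
\item for every pair, every bounded $F$ and every $\theta\in(0,1)$, both risks are $\lesssim\eps_n^\theta$.
\end{enumerate}
\end{thm}

Part (i) is proved in Appendix~\ref{app:lower}. It also applies to any larger model in which the maps must be estimated. For $s\ge2$, part (ii) is attained by Algorithm~\ref{alg}, run on a kernel density estimate. The algorithm grounds the potential wherever the sample cannot determine the density up to a constant factor.

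\begin{algorithm}[h]
\caption{Parallel transport with low density discarded}\label{alg}
\begin{algorithmic}[1]
\Require Pair $(\varphi,v)$, estimate $\hat\rho$ with values in $[0,L]$, resolution $r$.
\State Set $\hat E=\{\hat\rho\le4r^s\}$.
\State Define $\hat Q_tF\in G(\hat E)$ by $\langle A_t\hat Q_tF-F,z\rangle_{\hat\rho}=0$ for all $z\in G(\hat E)$.
\State Solve $\frac d{dt}\hat g_t=\hat Q_t(B_t\hat g_t)$ with $\hat g_0=v$.
\State \Return $\hat w=(M_1^{-1}\hat g_1)\circ T^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{prop}[Error of Algorithm~\ref{alg}]\label{prop:alg}
Let $s\ge2$, $\rho\in\F_s$ and $\theta\in(0,1)$. If $r$ is small and $\|\sqrt{\hat\rho}-\sqrt\rho\|_\infty\le r^{s/2}$, then $\|\hat g_1-g_1\|_\rho\lesssim\eps(r)^\theta$. Hence $\|\hat w-w_\rho\|_{L^2(\mu)}\lesssim\eps(r)^\theta$.
\end{prop}

Appendix~\ref{app:upper} proves this proposition and deduces part (ii).

\subsection{Application: Counterfactual Prediction}

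In applications neither map is known. Let $\Phi$ be the set of potentials with $\|\varphi\|_{\mathcal C^3}\le L$ and $I+\nabla^2\varphi\ge\frac12I$. For unknown $(\rho,\varphi,\phi)\in\F_s\times\Phi\times\Phi$, we observe $n$ independent samples from each of
\[
\nu=\rho\,dx,\qquad\nu_+=(\mathrm{id}+\nabla\phi)_\#\nu,\qquad\mu=(\mathrm{id}+\nabla\varphi)_\#\nu .
\]
These are the control population at two times and the treated population at baseline. One exact step of the prediction procedure of \citet{saidi} gives
$\mu^*\triangleq(\mathrm{id}+\PT_{\nu\to\mu}(\nabla\phi))_\#\mu$.

\begin{cor}[Threshold for the counterfactual]\label{cor:cf}
Let $d\ge3$. Then $\inf_{\hat\mu}\sup_{\rho,\varphi,\phi}\E\,W_2(\hat\mu,\mu^*)\to0$ as $n\to\infty$ if and only if $s\ge2$.
\end{cor}

The proof is in Appendix~\ref{app:cf}. The threshold does not depend on the flatness condition, since every H\"older ball with $s>2$ lies in a ball with $s=2$.

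\section{Conclusion}

When densities may vanish, Wasserstein parallel transport depends on connections through regions that a sample cannot resolve. Two derivatives are exactly what is needed for their effect to be uniformly small, and we have found the exponent at which it decays.

Our results have the following limits. For $s\ge2$ the upper and lower bounds match in the exponent, but not up to a constant. The lower bound needs $d\ge3$ so that wires can pass one another, and we do not treat the plane. With unknown maps we identify the threshold, but not the rate. Finally, Corollary~\ref{cor:cf} concerns the output of the prediction procedure. We do not claim that $\mathrm{id}+\PT_{\nu\to\mu}(\nabla\phi)$ is itself an optimal map in our examples. Imposing this, as the Wasserstein Parallel Trends assumption does, gives a smaller model, in which better rates may be possible.

\appendix

\section{Stability Theory without a Density Lower Bound}

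\subsection{Proof of Theorem~\ref{thm:capacity}}\label{app:capacity}

Let $|E|>0$, the other case being trivial. Put $\gamma=(1+\beta)/2$ and $\lambda=(1-\gamma)^2/\kappa$, and write
\[
\|z\|_A^2=\langle Az,z\rangle_\sigma,\qquad\mathcal E(f,f')=\langle A\nabla f,\nabla f'\rangle_\sigma+\lambda\int ff'\,\mathfrak m .
\]
In this proof $C$ depends only on $\beta$ and $\kappa$. The form $\mathcal E$ is coercive on $H^1$. Let $u$ minimize $\mathcal E(u,u)$ subject to $u\ge1$ a.e.\ on $E$. Then $\mathcal E(u,u)\le C\capa(E)$, and truncation shows that $0\le u\le1$. By minimality, $\mathcal E(u,f)\ge0$ if $f\ge0$ on $E$, with equality if $f=0$ on $E$.

\medskip\noindent\textbf{Level sets.} For $0<t<1$ let $u_t=\min(u,t)$. Since $u_t-tu$ vanishes on $E$, we have $\mathcal E(u_t,u_t)\le\mathcal E(u,u_t)=t\,\mathcal E(u,u)$. Using $u_t/t$ as a competitor gives $\capa(\{u>t\})\le C\capa(E)/t$. Because $\gamma>\beta$,
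\begin{equation}\label{eq:layer}
\|u^{\gamma/2}F\|_\sigma^2=\int_0^1\gamma t^{\gamma-1}\|F1_{\{u>t\}}\|_\sigma^2\,dt\le C[F]_\beta^2\capa(E)^\beta .
\end{equation}

\medskip\noindent\textbf{A Hardy inequality.} Fix $\tau>0$ and put $H(f)=\|f\nabla u/(u+\tau)\|_A$. For bounded $f\in H^1$, expanding $\mathcal E(u,f^2/(u+\tau))\ge0$ gives $H(f)^2\le2H(f)\|\nabla f\|_A+\lambda\int f^2\mathfrak m$. Hence
\begin{equation}\label{eq:hardy}
H(f)\le2\|\nabla f\|_A+\Big(\lambda\int f^2\mathfrak m\Big)^{1/2}.
\end{equation}
By truncation and monotone convergence, this holds for all $f\in H^1$.

\medskip\noindent\textbf{The weighted estimate.} Let $p=(u+\tau)^{\gamma/2}$. Write $Q_{\sigma,A}F=\nabla\psi$, with the additive constant chosen so that $f=p\psi$ satisfies $\int f\,\mathfrak m=0$. By \eqref{eq:hardy} we have $\psi\nabla u\in L^2$, so $p\psi$ and $p^2\psi$ belong to $H^1$. Let $Y=\psi\nabla p$. Then \eqref{eq:hardy} and \eqref{eq:poincare} give
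\[
\|Y\|_A=\tfrac\gamma2H(f)\le\gamma'\|\nabla f\|_A,\qquad\gamma'=\gamma\big(1+\tfrac{1-\gamma}2\big)<1 .
\]
We have $p\nabla\psi=\nabla f-Y$ and $\nabla(p^2\psi)=p(\nabla f+Y)$. Testing the equation for $\psi$ against $\nabla(p^2\psi)$ therefore yields
\[
(1-\gamma'^2)\|\nabla f\|_A^2\le\|\nabla f\|_A^2-\|Y\|_A^2=\langle pF,\nabla f+Y\rangle_\sigma\le2\sqrt\kappa\,\|pF\|_\sigma\|\nabla f\|_A .
\]
The function $\psi-(1+\tau)^{-\gamma/2}f$ vanishes on $E$. Thus $\dist_\sigma(\nabla\psi,G(E))\le\|\nabla f\|_\sigma\le C\|pF\|_\sigma$. Letting $\tau\to0$ and using \eqref{eq:layer} proves the first claim.

\medskip\noindent\textbf{Parallel transport.} Elements of $G(E)$ vanish on $E$, so the first claim gives $[Q_{\sigma,A}F]_\beta\le C[F]_\beta$. Also $[B_tF]_\beta\le\|B_t\|_\infty[F]_\beta$. The Picard series for \eqref{eq:ode} converges in $L^2(\sigma)$. By Minkowski's inequality its $j$-th term has norm $[\cdot]_\beta$ at most $C_1^j[g_0]_\beta/j!$, where $C_1=C\sup_t\|B_t\|_\infty$. This bounds $[g_t]_\beta$. The first claim with $F=B_tg_t$ gives the bound for $\dot g_t$. \qed

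\subsection{Proof of Lemma~\ref{lem:cutoff}}\label{app:cutoff}

The function $\ell=\rho^{1/s}$ is $\Lambda$-Lipschitz with $1\le\Lambda\lesssim1$. Let $\chi_0=\min\{1,(2-\ell/r)_+\}$. Then $\rho|\nabla\chi_0|^2\lesssim r^{s-2}$, which settles the case $s>2$.

Let $s=2$. Fix a small $\lambda>0$ and put
\[
J=\log(1/r),\qquad a=J^{(1-\lambda)/(d-1+\lambda)},\qquad\tilde\ell=\ell+r .
\]
The set $S=\{\ell\ge\sqrt r\}$ is nonempty for small $r$. Let $k(x)$ be the infimum of $\int|d\gamma|/\tilde\ell(\gamma)$ over curves $\gamma$ from $x$ to $S$, so that $|\nabla k|\le1/\tilde\ell$ a.e. Define
\[
\chi=\max\big\{\chi_0,\ \min(1,k/(aJ))\big\},\qquad W=\{\ell\le2r,\ k\le aJ\}.
\]
Then $\chi=1$ on $E_r$ and $\chi=0$ on $S$. Off $W$ we have $\ell|\nabla\chi|\le1/(aJ)$, and on $W$ we have $\ell|\nabla\chi|\le2\Lambda$. Therefore
\begin{equation}\label{eq:cutoff}
\|\nabla\chi\|_\rho^2\lesssim J^{-2d/(d-1+\lambda)}+|W| .
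\end{equation}

To bound $|W|$, consider the Marcinkiewicz integral
\[
\mathcal M(x)=\int_{\T}\frac{\tilde\ell(y)^\lambda}{(\tilde\ell(y)+|x-y|)^{d+\lambda}}\,dy .
\]
For $f\ge0$, integrating first in $x$ gives $\int\mathcal Mf\le C_\lambda\int f^*$, where $f^*$ is the Hardy--Littlewood maximal function. The maximal theorem and duality give $\|\mathcal M\|_{L^p}\le C_{p,\lambda}$ for $1<p<\infty$.

Let $x\in W$. For small $r$ we have $\dist(x,S)\ge(\sqrt r-2r)/\Lambda\ge r^{2/3}$. For $r\le t\le r^{2/3}$ put $\zeta(t)=t^{-1}\max_{|y-x|=t}\tilde\ell(y)$, so that $\zeta(t)\le3+\Lambda$. A curve from $x$ to $S$ crosses each of these spheres, and hence
\[
\int_r^{r^{2/3}}\frac1{\zeta(t)}\frac{dt}t\le k(x)\le aJ .
\]
On the sphere of radius $t$, the Lipschitz bound gives $\tilde\ell\ge t\zeta(t)/2$ on a cap of area $\gtrsim(t\zeta(t))^{d-1}$. The measure $dt/t$ has mass $J/3$ on our interval. Polar coordinates and Jensen's inequality now give
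\[
\mathcal M(x)\gtrsim\int_r^{r^{2/3}}\zeta(t)^{d-1+\lambda}\frac{dt}t\gtrsim Ja^{-(d-1+\lambda)}=J^\lambda .
\]
Thus $|W|\lesssim J^{-\lambda p}$ by Markov's inequality. Choose $\lambda$ small in terms of $\beta$, and $p=4/\lambda$. Then \eqref{eq:cutoff} proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

Let $\beta=\sqrt\theta$ and $h=\Gamma(r)^{\theta/q}$, and take $\chi$ from Lemma~\ref{lem:cutoff}. For small $r$, the function $\chi$ vanishes on $\{\ell\ge h/2\}$, where $\ell=\rho^{1/s}$. We first use the weight $\sigma=\rho+\eta$, with $\eta>0$ so small that $\eta\le h^s$ and $\|\nabla\chi\|_\sigma^2\lesssim\Gamma(r)^\beta$. Let $g_t^\eta$ solve \eqref{eq:ode} with this weight.

\medskip\noindent\textbf{One cube at a time.} Partition $\T$ into congruent cubes of side $\asymp h$, on each of which $\ell$ oscillates by at most $h/2$. Call a cube $D$ \emph{heavy} if it meets $\{\ell\ge h\}$. On a heavy cube $\ell\ge h/2$, so $\chi=0$ there and $\sigma$ varies by a factor of at most $2^s$. The Poincar\'e inequality on a cube shows that $\mathfrak m=c\,h^{-2}\sigma1_D$ satisfies \eqref{eq:poincare} for a small constant $c$. For the corresponding capacity, $\capa(E_r)\le\|\nabla\chi\|_\sigma^2\lesssim\Gamma(r)^\beta$. Also, for every set $E$,
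\[
\|v1_D1_E\|_\sigma^2\lesssim\min\{h^d,\ h^2\capa(E)\}\le h^2\capa(E)^\beta ,
\]
so $[v1_D]_\beta\lesssim h$. By Theorem~\ref{thm:capacity}, the solution started at $v1_D$ has its time derivative within $O(h\,\Gamma(r)^{\theta/2})$ of $G(E_r)$.

There are $O(h^{-d})$ heavy cubes. The part of $v$ on the other cubes has norm $O(h^{s/2})$, and so does the time derivative of the solution started there. By linearity, and since $\Gamma(r)^{\theta/2}=h^{s/2+d-1}$,
\begin{equation}\label{eq:etatail}
\dist_\sigma(\dot g^\eta_t,G(E_r))\lesssim h^{1-d}\Gamma(r)^{\theta/2}+h^{s/2}=2\,\eps(r)^\theta .
\end{equation}

\medskip\noindent\textbf{Removing the regularization.} Write $F^\eta\rightsquigarrow F$ if $\sqrt\sigma F^\eta\to\sqrt\rho F$ in $L^2(dx)$ as $\eta\to0$. This implies $F^\eta\to F$ in $L^2(\rho)$. We claim that it also implies $Q_{\sigma,A}F^\eta\rightsquigarrow g$, where $g=Q_{\rho,A}F$.

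For smooth $\xi$, let $z=Q_{\sigma,A}F^\eta-\nabla\xi\in G_\sigma\subset G_\rho$. Then
\[
\langle Az,z\rangle_\sigma=\langle F^\eta-A\nabla\xi,z\rangle_\sigma-\langle F-Ag,z\rangle_\rho,
\]
the last term being zero. Hence
\[
\|z\|_\sigma\le\kappa\big\|\sqrt\sigma(F^\eta-A\nabla\xi)-\sqrt{\rho/\sigma}\,\sqrt\rho\,(F-Ag)\big\|_{L^2(dx)}\longrightarrow\kappa\|A(g-\nabla\xi)\|_\rho .
\]
The limit can be made arbitrarily small by the choice of $\xi$, which proves the claim.

Now $v\rightsquigarrow v$, and multiplication by $B_t$ preserves $\rightsquigarrow$. Dominated convergence in the Picard series gives $g_t^\eta\rightsquigarrow g_t$, and then $\dot g_t^\eta\rightsquigarrow\dot g_t$. Since $\dist_\rho\le\dist_\sigma$, the bound \eqref{eq:etatail} passes to the limit. For $\Pi_\rho F$, split $F$ over the same cubes and use the first claim of Theorem~\ref{thm:capacity} with $A=I$. \qed

\subsection{Proofs of Proposition~\ref{prop:alg} and the Upper Bounds}\label{app:upper}

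\noindent\textbf{Proof of Proposition~\ref{prop:alg}.} Let $\ell=\rho^{1/s}$, $X_t=|g_t|+|\dot g_t|$ and $\pi_r=\min\{1,(r/\ell)^{s/2}\}$. Proposition~\ref{prop:tail} bounds $\|\dot g_t1_{E_r}\|_\rho$. Integrating in time and using $\|v1_{E_r}\|_\rho\lesssim r^{s/2}$ gives $\|X_t1_{E_r}\|_\rho\lesssim\eps(r)^\theta$. Also $\|X_t\|_\rho\lesssim1$. It follows that
\begin{equation}\label{eq:relative}
\|\pi_rX_t\|_\rho\lesssim\eps(r)^\theta .
\end{equation}
Indeed, for $s>2$ a dyadic decomposition in $\ell$ bounds the left side by a constant times $\sum_{j\ge0}2^{-js/2}\eps(2^jr)^\theta$. This series is geometric, because $s(s-2)/(2q)<s/2$. For $s=2$, splitting at $\ell=\sqrt r$ bounds it by a constant times $\eps(\sqrt r)^\theta+\sqrt r$.

The hypothesis on $\hat\rho$ gives $\hat E\subset E_{3r}$. Off $\hat E$ it gives $\ell>r$, $\hat\rho\asymp\rho$ and $|\hat\rho-\rho|\le3\pi_r\rho$. In particular, $\hat Q_t$ has norm $O(1)$ on $L^2(\rho)$.

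By Proposition~\ref{prop:tail}, there is $z_0\in G(E_{3r})\subset G(\hat E)$ with $\|\dot g_t-z_0\|_\rho\lesssim\eps(r)^\theta$. Put $z=\hat Q_t(B_tg_t)-z_0$. This field vanishes on $\hat E$ and lies in $G_\rho$, so \eqref{eq:ode} gives
\[
\langle A_tz,z\rangle_{\hat\rho}=\langle A_t(\dot g_t-z_0),z\rangle_{\hat\rho}+\int(\hat\rho-\rho)\,(B_tg_t-A_t\dot g_t)\cdot z .
\]
With \eqref{eq:relative}, this yields $\|z\|_\rho\lesssim\eps(r)^\theta$, and so
\begin{equation}\label{eq:onesolve}
\|\hat Q_t(B_tg_t)-\dot g_t\|_\rho\lesssim\eps(r)^\theta .
\end{equation}
Thus $\|\frac d{dt}(\hat g_t-g_t)\|_\rho\lesssim\|\hat g_t-g_t\|_\rho+\eps(r)^\theta$, and Gr\"onwall's inequality concludes. \qed

\medskip
For $s<2$ both upper bounds are trivial, since parallel transport is an isometry and $\Pi_\rho$ is a contraction. Let $s\ge2$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:stability}(ii).} Put $r=\delta^{1/s}$, so that $\|\sqrt\rho-\sqrt{\rho'}\|_\infty\le r^{s/2}$. Run Algorithm~\ref{alg} with $\hat\rho=\rho$. Proposition~\ref{prop:alg} applies to both $\rho$ and $\rho'$, with the same $\hat g_1$. It remains to bound $(\sqrt\rho-\sqrt{\rho'})\hat g_1$ in $L^2(dx)$. On $\hat E$ we have $\hat g_1=v$, which contributes $O(r^{s/2})$. The complement contributes at most $\|\pi_r\hat g_1\|_\rho\le\|\hat g_1-g_1\|_\rho+\|\pi_rg_1\|_\rho\lesssim\eps(r)^\theta$. \qed

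\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(ii).} Take a compactly supported Lipschitz kernel whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish, and the bandwidth $b_n=(\log n/n)^{1/(s+d)}$. The kernel estimate has bias $O(b_n^s)$. Since $\rho^{1/s}$ is Lipschitz, its variance at $x$ is $O((\rho(x)+b_n^s)/(nb_n^d))$.

Let $\hat\rho$ be this estimate clipped to $[0,L]$. Bernstein's inequality and a union bound over a polynomially fine grid show that, with probability $1-O(n^{-2})$,
\[
|\hat\rho-\rho|\lesssim b_n^s+b_n^{s/2}\sqrt\rho\qquad\text{everywhere}.
\]
On this event $\|\sqrt{\hat\rho}-\sqrt\rho\|_\infty\le r^{s/2}$ for $r=Cb_n$, and Proposition~\ref{prop:alg} applies.

On the complementary event we still have $\|\hat g_1-v\|_{\hat\rho}\lesssim1$, and $\hat g_1-v$ vanishes where $\hat\rho\le4r^s$. So the squared loss is $O(r^{-s})=O(n)$. Hence $\mathfrak R_n^{\PT}\lesssim\eps(Cb_n)^\theta+n^{-1/2}$. As $\theta<1$ is arbitrary, the logarithm in $b_n$ can be absorbed.

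For the projection, use the estimator $\hat Q_0F$, noting that $A_0=I$. The proof of \eqref{eq:onesolve} applies with $F$ and $\Pi_\rho F$ in place of $B_tg_t$ and $\dot g_t$, and the rest is unchanged. \qed

\section{Proof of Proposition~\ref{prop:circuit}}\label{app:circuit}

A \emph{tube} of radius $r$ is the closed $r$-neighborhood of a line segment. We write $\mathbf 1=(1,\dots,1)$ and $\lambda=3^{-K}$.

\subsection{The Geometry}

\noindent\textbf{Radii.} For a small constant $c_0=c_0(d)$ and $0\le k\le K$, let
\[
r_k=\tau_k3^{-k},\qquad\tau_k=\begin{cases}c_0/(k+1),&s<2,\\c_0K^{-1/(d-1)},&s=2,\\c_0/(K-k+1),&s>2.\end{cases}
\]
Since $d\ge3$, in all three cases
\begin{equation}\label{eq:radii}
\frac16\le\frac{r_{k+1}}{r_k}\le\frac23,\qquad\sum_k\tau_k^{d-1}\le2c_0^{d-1},\qquad\sum_k3^{k(s-2)}\tau_k^{1-d-s}\lesssim\frac1{\Gamma(\lambda)} .
\end{equation}
In each case $\Gamma(\lambda)^{1/q}\lesssim r_0$. We may therefore choose $h\le r_0$ with $h\asymp\Gamma(\lambda)^{1/q}$ and $1/(40h)\in\mathbb N$. Put $H=10h$.

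\medskip\noindent\textbf{The wire.} The wire is a self-avoiding path in the lattice $H\mathbb Z^d$, from $o^+=6e_1$ to $o^-=6e_1+\frac12\mathbf 1$. In the $(x_1,x_2)$-plane, form an inward spiral from $(3,0)$ to $(2,0)$ by concatenating the turns
\[
(a,0)\to(a,-a)\to(-a,-a)\to(-a,a)\to(a-H,a)\to(a-H,0),\qquad a=3,3-H,\dots,2+H .
\]
Reflecting in $x_2$ and reversing the direction gives an outward spiral. Both are clockwise.

List the points of $(H\mathbb Z\cap[0,\frac12))^{d-2}$ along a lattice path that starts at $0$ and visits each once. Their number is even; call the last one $z'$. The wire runs straight from $o^+$ to $3e_1$. It then visits the planes $(x_3,\dots,x_d)=z$ in the listed order, spiraling alternately inward and outward, and arrives at $(3,0,z')$. It continues straight to $(4,0,z')$, then by a coordinatewise increasing path to $(4,\frac12,\dots,\frac12)$, and then straight to $o^-$.

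Give each edge a tube of radius $h$. Only consecutive tubes meet. The wire meets the support of $F_*$ in $m=H^{-1}(2H)^{2-d}\asymp h^{1-d}$ straight crossings, each in the direction $+e_1$ at a height $x_2\ge2$. So $F_*$ is curl-free near every tube, and its integral along the wire is $m$. In $\{x_1>4\}$ the wire consists of two straight \emph{leads}, ending at $o^+$ and $o^-$.

\medskip\noindent\textbf{The trees.} Let $\Sigma_k^+$ be the union of the axis-parallel lines through $3^{-k}\mathbb Z^d$. Let $\Sigma_k^-$ be the union of those through $3^{-k}(\mathbb Z+\frac12)^d$. Both families increase with $k$, and the leads lie in $\Sigma_0^\pm$. Because $d\ge3$, any two axis-parallel lines have a coordinate that is constant on both. Hence
\begin{equation}\label{eq:skeleton}
\dist(\Sigma_k^+,\Sigma_k^-)\ge\tfrac123^{-k}.
\end{equation}

Consider the $3^{Kd}$ points $y\in\lambda(\mathbb Z+\frac14)^d$ in the cube $6e_1+[0,1]^d$. Let $\Y$ consist of those with
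\begin{equation}\label{eq:good}
\dist(y,\Sigma_k^+\cup\Sigma_k^-)\ge100\sqrt d\,r_k\qquad\text{for }0\le k\le K .
\end{equation}
If \eqref{eq:good} fails at $k$, then $d-1$ coordinates of $y$ are within $100\sqrt d\,r_k$ of $\frac123^{-k}\mathbb Z$. Each coordinate is at least $\lambda/4$ from that set, so this forces $\lambda\lesssim r_k$. It then happens for a fraction $O(\tau_k^{d-1})$ of the points. By \eqref{eq:radii}, $|\Y|\ge\frac123^{Kd}$ if $c_0$ is small.

For $y\in\Y$, let $D_k(y)$ be the closed triadic cube of side $3^{-k}$ containing $y$. Let $z_k^+$ be its lower corner and $z_k^-$ its center, so that $z_0^\pm=o^\pm$. For $1\le k\le K$, join $z_{k-1}^\pm$ to $z_k^\pm$ by a walk in $\Sigma_k^\pm\cap D_{k-1}(y)$ with between $1$ and $2d$ edges of length $3^{-k}$. If the two points coincide, go along one edge and back. These edges have \emph{generation} $k$ and receive tubes of radius $r_k$.

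Let $O^\pm$ be the union of all these tubes with sign $\pm$, together with the tube of the corresponding lead, which we count as generation $0$. Finally, the \emph{link} of $y$ is the segment from $z_K^+=y-\frac\lambda4\mathbf 1$ to $z_K^-=y+\frac\lambda4\mathbf 1$. Let $V_y$ be its tube of radius $r_K$.

\begin{lemma}[No short circuits]\label{lem:sep}
The sets $O^+$ and $O^-$ are disjoint, and the sets $V_y$ are pairwise disjoint. Moreover,
\[
V_y\cap O^+\subset\{x_2<y_2-\lambda/5\},\qquad V_y\cap O^-\subset\{x_2>y_2+\lambda/5\}.
\]
\end{lemma}
\begin{proof}
Suppose that tubes of opposite signs and generations $k\le j$ meet. Then \eqref{eq:skeleton} gives $\frac123^{-j}\le2r_k$, which is impossible for $j=0$. For $j\ge1$, the edge of generation $j$ lies in $D_{j-1}(y)$ for some $y\in\Y$. So $y$ is within $\sqrt d\,3^{1-j}+2r_k\le14\sqrt d\,r_k$ of $\Sigma_k^+\cup\Sigma_k^-$, contradicting \eqref{eq:good}.

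Distinct links are at least $\lambda/2$ apart, so their tubes are disjoint.

Suppose that $x\in V_y$ is within $r_k$ of $\Sigma_k^+$. Choose $x'=z_K^++t\mathbf 1$, with $0\le t\le\lambda/2$, within $r_K$ of $x$. Then $\dist(x',\Sigma_k^+)\le2r_k$. By \eqref{eq:good}, $100\sqrt d\,r_k\le\sqrt d\,\lambda/4+2r_k$, so $r_k\le\lambda/300$. All coordinates of $x'$ equal $t$ modulo $\lambda$, so $t\le2r_k$. Hence $x_2\le y_2-\lambda/4+3r_k<y_2-\lambda/5$. The other sign is symmetric.
\end{proof}

\subsection{The Densities}

Let $O$ be the interior of the union of all tubes. Let $\Delta$ be the regularized distance to its complement \citep[Chapter VI, Theorem 2]{stein}. This function vanishes off $O$, is smooth on $O$, and satisfies $\Delta\asymp\dist(\cdot,O^c)$ and $|\nabla^j\Delta|\le C_j\Delta^{1-j}$ there, with constants independent of $O$.

For $\omega\subset\Y$, obtain $\Delta_\omega$ from $\Delta$ as follows. On each $V_y$ with $y\notin\omega$, multiply by $\eta((x_2-y_2)/r_K)$. Here $\eta$ is smooth with values in $[0,1]$, vanishes on $[-1,1]$, and equals $1$ off $[-2,2]$. By Lemma~\ref{lem:sep}, the region $V_y\cap\{|x_2-y_2|\le5r_K\}$ meets no other tube, and $\Delta\lesssim r_K$ there.

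It follows that $|\nabla^j\Delta_\omega|\lesssim\Delta^{1-j}\le\Delta_\omega^{1-j}$ for $j\ge1$, wherever $\Delta_\omega>0$. So $\Delta_\omega$ is uniformly Lipschitz, and $|\nabla^j(\Delta_\omega^s)|\lesssim\Delta_\omega^{s-j}$. This gives $\|\Delta_\omega^s\|_{\mathcal C^s}\lesssim1$. To see it, use the bound with $j=\lceil s\rceil$ when $|x-x'|$ is below a small multiple of $\Delta_\omega(x)$, and the bound with $j=\lceil s\rceil-1$ at both points otherwise.

Let $\rho_{\rm res}$ be the standard smooth bump density on the unit ball around $-7e_1$. This ball is disjoint from $O$ and from the support of $F_*$. For a small constant $c$, put
\[
\rho_\omega=c\,\Delta_\omega^s+\Big(1-c\int\Delta_\omega^s\Big)\rho_{\rm res}.
\]
Then $\rho_\omega\in\F_s$ if $L\ge L_0(d,s)$. Define
\[
\zeta_y(x)=\alpha\Big(\frac{x_2-y_2}{r_K}+4\Big),\qquad Z_y=1_{V_y}\nabla\zeta_y .
\]

\medskip\noindent\textbf{Proof of (a).} Each switch changes $\Delta^s$ by $O(r_K^s)$ on a set of volume $O(r_K^d)$. There are at most $3^{Kd}$ switches and $r_K\le3^{-K}$, which gives the first two bounds. The modified sets miss the supports of $F_*$ and of all $Z_y$. On the support of $F_*$ we have $\Delta\lesssim h$. Finally, $\|Z_y\|_{\rho_\omega}^2\lesssim r_K^{s+d-2}$.

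\medskip\noindent\textbf{Proof of (b).} On the tubes of the wire, let $f$ be the primitive of $F_*$ continued from $f(o^+)=0$. It is well defined, because the tubes are convex and only consecutive ones meet. It equals $0$ on the first lead and $m$ on the second. Put $f=0$ on $O^+$, $f=m$ on $O^-$, and $f=m\zeta_y$ on $V_y$. By Lemma~\ref{lem:sep}, these formulas agree near every overlap. So $f$ is the restriction of a smooth function on $\T$, and $\nabla f=F_*+m\sum_yZ_y$ on $O$. We may take $f=0$ on the support of $\rho_{\rm res}$.

If $y\notin\omega$, then $\rho_\omega=0$ on $V_y\cap\{|x_2-y_2|\le r_K\}$. Consider the function equal to $\zeta_y$ on $V_y\cap\{x_2\le y_2-r_K\}$ and to zero on the rest of the support of $\rho_\omega$. It too extends smoothly to $\T$, and its gradient is $Z_y$ on that support.

\medskip\noindent\textbf{Proof of (c).} Let $\psi$ be smooth and $R=F_*-\nabla\psi$. For $y\in\omega$, form a loop from the wire, the negative walks down to $z_K^-$, the link of $y$, and the positive walks back to $o^+$. The circulation of $R$ around this loop is $m$. We now count the whole wire as generation $0$ and the link as generation $K$, and put $a_k=\frac12\min(h,r_k)$. Consecutive segments differ in generation by at most one, and $a_{k+1}/a_k\in[\frac16,1]$.

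Let $\xi$ be uniform in the unit ball. Move each vertex of the loop by $a\xi$, where $a$ is the smaller of the values $a_k$ for its two segments. The loop stays inside its tubes during this deformation, so the circulation remains $m$.

Consider a segment $e$ of generation $k$, and let $U_e$ be its $a_k$-neighborhood. The moved segment has length at most $2|e|$. Its point with parameter $t\in[0,1]$ is uniform in a ball of radius between $a_k/6$ and $a_k$ around the original point. A given $x$ lies in that ball for a set of $t$ of measure at most $2a_k/|e|$. So the expected integral of $|R|$ along the moved segment is $\lesssim a_k^{1-d}\int_{U_e}|R|$.

Now average over $y\in\omega$. Since $|\omega|\ge\frac143^{Kd}$, a segment of generation $k$ is used by a fraction $O(3^{-kd})$ of the loops, each time with bounded multiplicity. Within a generation the sets $U_e$ have bounded overlap; let $U_k$ be their union. Then
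\[
m\lesssim\sum_{k=0}^K3^{-kd}a_k^{1-d}\int_{U_k}|R| .
\]
We have $|U_0|\lesssim1$, and $\rho_\omega\gtrsim h^s$ on $U_0$. For $k\ge1$ we have $|U_k|\lesssim3^{k(d-1)}a_k^{d-1}$, and $\rho_\omega\gtrsim r_k^s$ on $U_k$. The radii decay geometrically, so $\sum_{k\ge1}r_k^s1_{U_k}\lesssim\rho_\omega$. The Cauchy--Schwarz inequality gives
\[
m^2\lesssim\Big(h^{-q}+\sum_{k=1}^K3^{-k(d+1)}a_k^{1-d}r_k^{-s}\Big)\|R\|_{\rho_\omega}^2 .
\]
The terms with $r_k>h$ sum to $O(h^{1-d-s})=O(h^{-q})$. Each other term is a constant times $3^{k(s-2)}\tau_k^{1-d-s}$, and by \eqref{eq:radii} these also sum to $O(h^{-q})$. Hence $\|R\|_{\rho_\omega}^2\gtrsim m^2h^q\asymp h^s$. \qed

\section{Proofs of the Remaining Results}

\subsection{The Lower Bounds}\label{app:lower}

We use the pair of Section~\ref{sec:example} and the densities of Proposition~\ref{prop:circuit}. Inner products against $F_*$ or $Z_y$ have the same weight for every $\omega$, so we omit it. For $0\le b\le\frac34$ define
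\[
N_b^\omega\triangleq\frac{F_*}{1-b}-Q_{\rho_\omega,I-bP}F_*,\qquad N^\omega\triangleq\int_0^{3/4}b\,N_b^\omega\,\mathfrak a(db),\qquad\mathfrak a(db)\triangleq\frac{db}{\pi\sqrt{b(3/4-b)}} .
\]
Note that $N_0^\omega=F_*-\Pi_{\rho_\omega}F_*$.

\begin{lemma}[Transport in the circuit]\label{lem:explicit}
We have $w_{\rho_\omega}\circ T=v-M_1^{-1}N^\omega$. Moreover, $N^\emptyset=0$, and $\langle N^\omega,Z_y\rangle=0$ for $y\notin\omega$. If $|\omega|\ge|\Y|/2$, then
\[
\langle N^\omega,F_*\rangle\gtrsim h^s,\qquad-\sum_{y\in\Y}\langle N^\omega,Z_y\rangle\gtrsim h^s/m .
\]
The last four statements also hold for $N_b^\omega$, uniformly in $b$.
\end{lemma}
\begin{proof}
Drop the index $\omega$. On the support of $\rho$ we have $M_t=I+tP$, $A_t=I-a_tP$ and $B_t=\frac12\dot a_tP$, where $a_t=1-(1+t)^{-2}$. The operator $S=\Pi_\rho P$ is self-adjoint on $G_\rho$, with spectrum in $[0,1]$. Equation \eqref{eq:ode} reads $(1-a_tS)\dot g_t=\frac12\dot a_tSg_t$, so $g_1=(1-\frac34S)^{-1/2}v$.

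The arcsine law satisfies $(1-\frac34x)^{-1/2}=\int(1-bx)^{-1}\mathfrak a(db)$ for $x\in[0,1]$. At $x=1$ this gives $\int\frac b{1-b}\,\mathfrak a(db)=1$. Also $(1-bS)^{-1}Sv=Q_{\rho,I-bP}F_*$. Therefore
\[
g_1=v+\int b\,Q_{\rho,I-bP}F_*\,\mathfrak a(db)=v+F_*-N=M_1v-N ,
\]
which is the first claim.

Since $PF_*=F_*$, the field $(I-bP)N_b$ is orthogonal to $G_\rho$. Hence
\[
\langle N_b,F_*\rangle=\Big\langle(I-bP)N_b,\frac{F_*}{1-b}\Big\rangle_\rho=\langle(I-bP)N_b,N_b\rangle_\rho\ge\tfrac14\|N_b\|_\rho^2\ge\tfrac14\dist_\rho(F_*,G_\rho)^2 .
\]
Since $PZ_y=0$, the same orthogonality and Proposition~\ref{prop:circuit}(b) give
\[
\langle N_b,Z_y\rangle=0\quad(y\notin\omega),\qquad(1-b)\langle N_b,F_*\rangle+m\sum_{y\in\Y}\langle N_b,Z_y\rangle=0 .
\]
If $\omega=\emptyset$, these relations force $N_b=0$. If $|\omega|\ge|\Y|/2$, they combine with Proposition~\ref{prop:circuit}(c) to give both lower bounds for $N_b$. Integrating against $b\,\mathfrak a(db)$ finishes the proof.
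\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:stability}(i).} Choose $K$ with $3^{-Ks}\asymp\delta$ and $\|\rho_\Y-\rho_\emptyset\|_\infty\le\delta$. The two densities agree on the support of $F_*$. Restricting to this set and using Lemma~\ref{lem:explicit},
\[
\varpi(\delta)\gtrsim\frac{\langle N^\Y,F_*\rangle}{\|F_*\|_{\rho_\Y}}\gtrsim h^{s/2}\asymp\eps(\delta^{1/s}).
\]
This is the claim. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:minimax}(i).} We use the methods of Le Cam and Assouad \citep[Chapter 2]{tsybakov}. An estimator $\hat w$ gives an estimator $\hat N=M_1(v-\hat w\circ T)$ of $N^\omega$ with comparable loss. If two laws $\mathbb P,\mathbb P'$ are within $\frac12$ in total variation, then every statistic $X$ and number $x$ satisfy
\begin{equation}\label{eq:lecam}
\E_{\mathbb P}(X-x)^2+\E_{\mathbb P'}X^2\ge\frac{x^2}2\int\min(d\mathbb P,d\mathbb P')\ge\frac{x^2}4 .
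\end{equation}

Let $s\le2$. Choose $K\asymp\log n$ such that $\|\rho_\Y-\rho_\emptyset\|_{L^1}\le1/n$. Then the two sample laws are within $\frac12$ in total variation. Apply \eqref{eq:lecam} with $X=\langle\hat N,F_*\rangle$ and $x=\langle N^\Y,F_*\rangle$. The squared risk is $\gtrsim h^{2s}/\|F_*\|_{\rho_\Y}^2\gtrsim h^s\asymp\eps_n^2$.

Let $s>2$. Choose $K$ with $3^{-K}\asymp n^{-1/(s+d)}$ such that changing one switch moves the density by at most $1/n$ in $L^1$. Put $I_y(\omega)=\langle N^\omega,Z_y\rangle$ and $\hat I_y=\langle\hat N,Z_y\rangle$. The fields $Z_y$ have disjoint supports, so
\[
\|\hat N-N^\omega\|_{\rho_\omega}^2\gtrsim3^{K(s+d-2)}\sum_y\big(\hat I_y-I_y(\omega)\big)^2 .
\]
Draw $\omega$ uniformly among the subsets of $\Y$. For each $y$, pair every $\omega\ni y$ with $\omega\setminus\{y\}$, where $I_y$ vanishes, and apply \eqref{eq:lecam}. This gives
\[
\E\sum_y\big(\hat I_y-I_y(\omega)\big)^2\ge\frac14\,\E\sum_yI_y(\omega)^2\ge\frac1{4|\Y|}\,\E\Big(\sum_yI_y(\omega)\Big)^2\gtrsim3^{-Kd}\,\frac{h^{2s}}{m^2},
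\]
because $|\omega|\ge|\Y|/2$ with probability at least $\frac12$. The squared risk is therefore
\[
\gtrsim3^{K(s-2)}h^{2s}m^{-2}\asymp h^{-q}h^{s+q}=h^s\asymp\eps_n^2 .
\]

For the projection, repeat both arguments with $N_0^\omega$ and $\hat N=F_*-\hat z$. \qed

\subsection{Proof of Corollary~\ref{cor:cf}}\label{app:cf}

\noindent\textbf{The case $s\ge2$.} Give $\F_s\times\Phi\times\Phi$ the topology of uniform convergence of the density, and of the potentials with their first two derivatives. This space is compact. We have $\mu^*=(T+M_1^{-1}g_1)_\#\nu$, and we claim that this is continuous in the parameter.

For fixed $\rho$, the solution of \eqref{eq:ode} depends continuously on the potentials in $L^2(\rho)$. Theorem~\ref{thm:stability}(ii), whose constant is uniform over $\Phi\times\Phi$, then shows that $\sqrt\rho\,g_1$ is jointly continuous in $L^2(dx)$. Along a convergent sequence of parameters, the maps $T+M_1^{-1}g_1$ therefore converge in measure on the set where the limiting density is positive. So the laws $\mu^*$ converge weakly, and hence in $W_2$.

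By uniqueness of Brenier maps, $\mu^*$ is determined by the triple $(\nu,\nu_+,\mu)$, which is also continuous in the parameter. By compactness, $\mu^*$ is a uniformly continuous function of the triple with respect to $W_2$. Empirical measures on $\T$ converge in expected $W_2$ distance, uniformly over all laws. Select a triple in the model that is closest to the three empirical measures, and return its $\mu^*$. This estimator is uniformly consistent.

\medskip\noindent\textbf{The case $s<2$.} Take $\varphi=\varphi_*$ and $\phi=\tau\phi_*$, for a small $\tau>0$ to be fixed. Keep the notation $v=\nabla\phi_*$ and $N^\omega$ from Appendix~\ref{app:lower}. Let $\xi=\phi_*\circ T^{-1}$. Since parallel transport is a linear isometry, Taylor's formula gives
\[
\int\xi\,d\mu^*_\omega=\int\phi_*\rho_\omega+\tau\langle A_1v,v+F_*\rangle_{\rho_\omega}-\tau\langle A_1v,N^\omega\rangle_{\rho_\omega}+O(\tau^2),
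\]
uniformly in $K$ and $\omega$. The first two terms differ by $O(3^{-Ks})$ between $\omega=\emptyset$ and $\omega=\Y$. The third vanishes for $\omega=\emptyset$.

On $\mathcal B$ we have $A_1=(I-bP)-(\frac34-b)P$, and $(I-bP)N_b^\Y$ is orthogonal to $v$. So Lemma~\ref{lem:explicit} gives
\[
-\langle A_1v,N^\Y\rangle_{\rho_\Y}=\int b\,(\tfrac34-b)\,\langle N_b^\Y,F_*\rangle\,\mathfrak a(db)\gtrsim h^s\asymp1 .
\]
Fix $\tau$ so small that this term dominates the $O(\tau^2)$ error and $\tau\phi_*\in\Phi$. As $\xi$ is Lipschitz, $W_2(\mu^*_\emptyset,\mu^*_\Y)\ge c>0$ for all large $K$. For any $n$, the two laws of the three samples are within $O(n3^{-Ks})$ in total variation. Letting $K\to\infty$ shows that the minimax risk is at least $c/2$. \qed

\end{document}
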